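# A Qualification Condition Stable under Compact Perturbations for the Sum of Maximal Monotone Operators in General Banach Spaces

Claude

*Autonomous unpublished manuscript*

Marques Alves and Svaiter proved that the sum of two maximal monotone operators on a Banach space is maximal if the projected domains of two convex representations satisfy the Attouch–Brézis condition and their intersection $C$ has a relative interior point. We keep the first hypothesis and weaken the second. For strong × weak-∗ lower semicontinuous representations, such as the Fitzpatrick functions, it suffices that there be a closed subspace $Z$ and a weakly compact convex set $W$ such that $C-W$ absorbs $Z$ and the image of $C$ in $X/Z$ is covered by countably many compact sets. The subspace $Z$ need not be complemented. Under these hypotheses the sum is also of type (FPV), and its domain has convex closure.

*Keywords:* Maximal monotone operators, sum, nonreflexive Banach spaces, Fitzpatrick functions, fixed points

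*2020 Mathematics Subject Classification:* 47H05, 47H10, 49J52, 46B10

## 1. Introduction

Throughout, $X$ is a real Banach space, regarded as a subspace of its bidual $X^{**}$. An operator $T:X\rightrightarrows X^*$ is identified with its graph, and $D(T)$ is its domain. It is *monotone* if $\langle x-y,x^*-y^*\rangle\ge0$ for all $(x,x^*),(y,y^*)\in T$, and *maximal monotone* if it has no proper monotone extension.

Rockafellar [15] proved that in a reflexive space the sum of two maximal monotone operators $T_1,T_2$ is maximal monotone when $D(T_1)\cap\operatorname{int}D(T_2)\ne\emptyset$. Yang [23] recently showed that this fails in $c_0$ and in $\ell^1$. Boţ [4] simplified the construction and obtained a maximal monotone operator whose domain has nonconvex closure. A sum theorem in general Banach spaces therefore needs a further hypothesis.

Some known hypotheses concern the nature of the operators: both are of type (NI) [21], one is linear [2], or one is of type (FPV) and there is an additional condition on the domains [24, 3]. Others concern only the domains, which are assumed closed and convex in [19] and to have nonempty relative interior in [22]. Weak compactness assumptions on a domain or a range appear in [20].

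The result closest to ours is that of Marques Alves and Svaiter [11, Theorem 6.1]. Let $h_i$ be a convex representation of $T_i$, let $C_i$ be the projection into $X$ of its effective domain, and put $C=C_1\cap C_2$. Write $\operatorname{cone}A=\bigcup_{\lambda>0}\lambda A$. They proved that $T_1+T_2$ is maximal monotone if

$$\operatorname{cone}(C_1-C_2)\ \text{ is a closed subspace} \tag{1}$$

and

$$\operatorname{cone}(C-x_0)\ \text{ is a closed subspace for some }x_0. \tag{2}$$

Condition (2) says that, for some closed subspace $Z$, the set $C-x_0$ absorbs $Z$ and the image of $C$ in $X/Z$ is a single point. We show that $x_0$ may be replaced by a weakly compact set, and the point in the quotient by a countable union of compact sets.

**Definition 1.1.** A convex set $C\subset X$ *satisfies* (Q) if there are a closed subspace $Z$, with quotient map $q:X\to X/Z$, and a weakly compact convex set $W\subset X$ such that

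- **(Q1)** $Z\subset\operatorname{cone}(C-W)$,

and one of the following holds:

- **(Q2)** $q(C)$ is covered by countably many norm compact sets;
- **(Q2′)** $Z$ is complemented and $q(C)$ is covered by countably many weakly compact sets.

If (Q1) and (Q2) hold with $W$ a singleton, we say that $C$ *satisfies* (Q₀).

Our main result, Theorem 6.1, replaces (2) by (Q). It requires a semicontinuity property of $h_1,h_2$ which the Fitzpatrick functions always have. It implies the theorem of [11] for arbitrary convex representations (Corollary 6.2), and also the reflexive sum theorem. Condition (Q1) is in the spirit of the compactly epi-Lipschitz sets of Borwein and Strojwas [1].

The essential new case is (Q2) with $Z$ uncomplemented. Example 5.3 shows that there may then be no closed convex set transversal to $C$ on which the problem becomes weakly compact. We use a nonlinear section of $q$ instead. For each point of the section we solve a Fenchel dual problem in the bidual, as in the convex-analytic approach of [17]. A fixed point theorem then selects a problem whose solution lies in $X$. Fixed point arguments for monotone sets go back to Debrunner and Flor [5].

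Sections 2 and 3 collect the tools, and Section 4 contains the fixed point argument. Section 5 discusses (Q), and the sum theorems are in Section 6.

We denote by $B_E$ the closed unit ball of $E$, by $\operatorname{Pr}_X$ the projection onto $X$, and by $D(f)$ the effective domain of $f$. The indicator and support functions of $A$ are $\delta_A$ and $s_A$, and $\widehat A$ is the weak-∗ closure of $A\subset X$ in $X^{**}$. Products carry the maximum norm.

## 2. Basic results

For $b=(x,x^*)$ and $b'=(y,y^*)$ in $X\times X^*$ put $\pi(b)=\langle x,x^*\rangle$ and $[b,b']=\langle x,y^*\rangle+\langle y,x^*\rangle$. Then

$$\pi((1-t)b+tb')=(1-t)^2\pi(b)+t(1-t)[b,b']+t^2\pi(b'). \tag{3}$$

For a function $f$ on $X\times X^*$, the conjugate $f^*$ is defined on $X^*\times X^{**}$, and we write $f^\sharp(x,x^*)=f^*(x^*,x)$. We also set

$$H_n(f)=\{b\mid \|b\|\le n,\ f(b)\le n\},\qquad E_n(f)=\operatorname{Pr}_XH_n(f).$$

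If $f$ is convex and $f\ge\pi$, evaluation at a midpoint gives

$$\langle x+y,x^*+y^*\rangle\le 2f(x,x^*)+2f(y,y^*). \tag{4}$$

In particular, the set $\{f=\pi\}$ is monotone.

For $T$ maximal monotone, $\mathcal F_T$ is the family of convex, norm l.s.c. functions $h\ge\pi$ with $h=\pi$ on $T$. These are the *convex representations* of $T$. The smallest one is the Fitzpatrick function

$$\varphi_T(b)=\sup_{b'\in T}\ [b,b']-\pi(b'),$$

and $T=\{h=\pi\}$ for every $h\in\mathcal F_T$ [8]. Conjugating $\varphi_T\le h\le\pi+\delta_T$ shows that $h^\sharp\in\mathcal F_T$. By [11, Proposition 4.1],

$$D(T)\subset\operatorname{Pr}_XD(h)\subset\operatorname{cl}\operatorname{conv}D(T). \tag{5}$$

We call $f$ *boundedly l.s.c.* if $f(x,x^*)\le\liminf f(x_\alpha,x_\alpha^*)$ for every bounded net with $x_\alpha\to x$ weakly and $x^*_\alpha\to x^*$ weak-∗. Such a function is norm l.s.c. Every convex function that is l.s.c. in the strong × weak-∗ topology is boundedly l.s.c., because its epigraph is also weak × weak-∗ closed. This applies to $\varphi_T$ and to every $h^\sharp$.

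We use Fenchel duality in its classical form [25, Section 2.8]: if one of two proper convex functions is finite and continuous at a point of the domain of the other, then the conjugate of their sum is the exact inf-convolution of their conjugates. We also use the following form of the Robinson–Ursescu theorem [14].

**Theorem 2.1.** *Let $J:E\to F$ be a bounded linear map between Banach spaces, $\Gamma\subset E$ a closed convex set, and $V\subset F$ a closed subspace with $V\subset\operatorname{cone}J(\Gamma)$. Then $n^{-1}B_V\subset J(\Gamma\cap nB_E)$ for some $n\in\mathbb N$.*

Let $T_1,T_2$ be maximal monotone, $h_i\in\mathcal F_{T_i}$ and $C_i=\operatorname{Pr}_XD(h_i)$. Define

$$h(x,x^*)=\inf_{u^*\in X^*}h_1(x,u^*)+h_2(x,x^*-u^*). \tag{6}$$

This function is convex, $h\ge\pi$, $h=\pi$ on $T_1+T_2$, and $\operatorname{Pr}_XD(h)=C_1\cap C_2$. Under (1), [11, Lemma 2.2] gives

$$h^\sharp(x,x^*)=\min_{u^*\in X^*}h_1^\sharp(x,u^*)+h_2^\sharp(x,x^*-u^*). \tag{7}$$

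Since $h_i^\sharp\in\mathcal F_{T_i}$, it follows that

$$h^\sharp\ge\pi,\qquad T_1+T_2=\{h^\sharp=\pi\}. \tag{8}$$

Let $V$ be the subspace in (1). Theorem 2.1, applied to $\operatorname{epi}h_1\times\operatorname{epi}h_2$, gives an $n$ with

$$n^{-1}B_V\subset E_n(h_1)-E_n(h_2). \tag{9}$$

**Lemma 2.2.** *If (1) holds and $h_1,h_2$ are boundedly l.s.c., then so is the function $h$ in (6).*

*Proof.* Suppose that $x_1^*+x_2^*=x^*$ and $h_1(x,x_1^*)+h_2(x,x_2^*)\le t$. By (9), each $v\in n^{-1}B_V$ has the form $v=a_1-a_2$ with $(a_i,a_i^*)\in H_n(h_i)$. Apply (4) to $h_i$ at $(x,x_i^*)$ and $(a_i,a_i^*)$, and add the two inequalities. This gives

$$\langle v,x_1^*\rangle+\langle a_2,x^*\rangle\le 2t+4n+2n^2+2n\|x\|-\langle x,x^*\rangle .$$

Hence $\|x_1^*|_V\|$ is bounded in terms of $t$, $\|x\|$ and $\|x^*\|$.

Fix $x_0\in C_1\cap C_2$ and $w^*\in V^\perp$. Since $D(T_i)\subset x_0+V$, maximality shows that $T_i$ is invariant under translation by multiples of $(0,w^*)$. So the closed convex set $\operatorname{epi}h_i$ contains a line with direction $(0,w^*,\langle x_0,w^*\rangle)$, and is therefore invariant in that direction. Consequently, replacing $(x_1^*,x_2^*)$ by $(x_1^*+w^*,x_2^*-w^*)$ does not change $h_1(x,x_1^*)+h_2(x,x_2^*)$. By the Hahn–Banach theorem we may thus assume that $\|x_1^*\|=\|x_1^*|_V\|$.

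Now take a bounded net converging weak × weak-∗ to $(x,x^*)$, along which $h<t$. By the above, the decompositions can be chosen bounded. Along a subnet they converge weak-∗, and the semicontinuity of $h_1,h_2$ gives $h(x,x^*)\le t$. □

The computation in the next lemma is akin to those used to construct autoconjugate representations [18].

**Lemma 2.3.** *Let $h$ and $g=h^\sharp$ be proper convex functions majorizing $\pi$, and let $f$ be the convex hull of $\min\{h,g\}$. Then $\pi\le f\le h$ and $f^*=\max\{h^*,g^*\}$.*

*Proof.* Only $f\ge\pi$ needs proof. For $b\in D(h)$, $b'\in D(g)$ and $t\in[0,1]$,

$$(1-t)h(b)+tg(b')=(1-t)^2h(b)+t(1-t)\big(h(b)+g(b')\big)+t^2g(b').$$

Since $h(b)+g(b')\ge[b,b']$, the right side is at least $\pi((1-t)b+tb')$ by (3). □

The following criterion is a version of one due to Voisei [19]; see also [16, Theorem 24.1].

**Lemma 2.4.** *Let $h$ be proper, $h^\sharp\ge\pi$ and $T=\{h^\sharp=\pi\}$. Suppose that for every $b\in X\times X^*$ there is $b'\in T$ with $\pi(b-b')\le0$. Then $T$ is maximal monotone.*

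*Proof.* The set $T$ is monotone by (4). Define $\varphi_T$ by the formula above. The hypothesis gives $\varphi_T\ge\pi$, and $\varphi_T\le h$ because $h^\sharp=\pi$ on $T$. Let $b$ be monotonically related to $T$, so that $\varphi_T(b)=\pi(b)$. For $d\in D(h)$ and $t\in(0,1)$, convexity of $\varphi_T$ gives

$$(1-t)\pi(b)+th(d)\ge\pi((1-t)b+td).$$

Expand by (3), subtract $(1-t)^2\pi(b)$, divide by $t$ and let $t\to0$. We get $\pi(b)+h(d)\ge[b,d]$. Thus $h^\sharp(b)\le\pi(b)$, that is, $b\in T$. □

## 3. Topological preliminaries

We need three classical theorems.

- **Bartle–Graves** [12]. The quotient map $q:X\to Y=X/Z$ has a continuous right inverse $S$ with $\|Sy\|\le2\|y\|$. In general $S$ is not linear.
- **Kakutani–Fan** [7]. A point-to-set map of a nonempty compact convex subset of a Banach space into itself, with closed graph and nonempty convex values, has a fixed point.
- **Krein–Šmulian** [6, V.5]. On a dual Banach space, the bounded weak-∗ topology is locally convex and has the same closed convex sets as the weak-∗ topology.

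The last theorem has the following consequence. If a set $\mathcal P$, convex or not, contains the limits of its bounded weak-∗ convergent nets, then it contains the weak-∗ closure of each of its convex subsets.

**Lemma 3.1.** *Let $J:E\to F$ be a bounded linear map between Banach spaces and $\Gamma\subset E$ a bounded closed convex set. If $J(\Gamma)$ is covered by countably many (weakly) compact sets $K_j$, then it is relatively (weakly) compact.*

*Proof.* We may assume $\Gamma\neq\emptyset$. By Baire's theorem, some $\Gamma\cap J^{-1}(K_j)$ has an interior point $e$ relative to $\Gamma$. For small $t>0$ this set contains $(1-t)e+t\Gamma$. Hence $J(\Gamma)\subset t^{-1}(K_j-(1-t)Je)$. □

Fenchel duality produces points of $X^{**}\times X^*$, so we must transfer the compactness in (Q) to the bidual. For a function $f$ on $X\times X^*$ and $R>0$, put

$$\Lambda_R(f)=\{x^{**}\in RB_{X^{**}}\mid f^*(x^*,x^{**})\le R\ \text{ for some }x^*\in RB_{X^*}\}.$$

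In the next lemma and its proof, "compact" refers to the norm topology of $Y=X/Z$ under (Q2), and to its weak topology under (Q2′).

**Lemma 3.2.** *Let $h\ge\pi$ be proper, convex and boundedly l.s.c., and let $g=h^\sharp$. Suppose that $\operatorname{Pr}_XD(h)$ satisfies (Q) with the subspace $Z$. Then:*

1. *There are $n\in\mathbb N$ and a weakly compact convex set $W_0$ such that $q(W_0)$ is compact and $n^{-1}B_Z\subset E_n(h)-W_0$.*
2. *The function $g$ is proper, and for every $R>0$ the set $q^{**}(\Lambda_R(g))$ is a relatively compact subset of $Y$.*

*Proof.* By Lemma 3.1, every $q(E_m(h))$ is relatively compact. Theorem 2.1, applied to $\operatorname{epi}h\times W$, gives an $n$ with $n^{-1}B_Z\subset E_n(h)-W$. If $c-w\in Z$, then $qw=qc$. So item 1 holds with

$$W_0=W\cap q^{-1}\big(\operatorname{cl}q(E_n(h))\big).$$

For item 2 we may assume $R>n$. Let $S$ be a Bartle–Graves section under (Q2), and a bounded linear right inverse of $q$ under (Q2′). In both cases $\|Sy\|\le\kappa\|y\|$ for some $\kappa$. Choose $\theta\in(0,1)$ with $\theta(1+\kappa)R\le(1-\theta)/n$.

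Let $\mathcal P$ be the set of all $(x^{**},x^*,t)\in RB_{X^{**}}\times X^*\times\mathbb R$ such that $y:=q^{**}x^{**}$ belongs to $Y$ and

$$h\big(\theta Sy+(1-\theta)w,\ \theta x^*+(1-\theta)c^*\big)\le\theta t+(1-\theta)n \tag{10}$$

for some $w\in W_0$ and $c^*\in nB_{X^*}$.

Put $k=h+\delta_{RB_X\times X^*}$. We claim that $\operatorname{epi}k\subset\mathcal P$. If $(x,x^*,t)\in\operatorname{epi}k$, then $\frac{\theta}{1-\theta}(Sqx-x)$ lies in $n^{-1}B_Z$. It therefore equals $c-w$ with $(c,c^*)\in H_n(h)$ and $w\in W_0$. Then $\theta x+(1-\theta)c=\theta Sqx+(1-\theta)w$, and (10) follows from the convexity of $h$.

On a bounded subset of $\mathcal P$, the arguments of $h$ in (10) lie in a single $H_m(h)$. The corresponding points $y$ therefore lie in the relatively compact set

$$\theta^{-1}\big(q(E_m(h))-(1-\theta)q(W_0)\big). \tag{11}$$

Consider a bounded net in $\mathcal P$ converging weak-∗ to $(x^{**},x^*,t)$. By (11), $y=q^{**}x^{**}$ belongs to $Y$, and $y_\alpha\to y$ in norm under (Q2) and weakly under (Q2′). In both cases $Sy_\alpha\to Sy$ weakly. Along a subnet, $w_\alpha$ converges weakly and $c_\alpha^*$ converges weak-∗. As $h$ is boundedly l.s.c., (10) passes to the limit, and $(x^{**},x^*,t)\in\mathcal P$.

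By the Krein–Šmulian theorem, $\mathcal P$ contains the weak-∗ closure of $\operatorname{epi}k$ in $X^{**}\times X^*\times\mathbb R$. This closure is the epigraph of the weak-∗ l.s.c. hull $\bar k$ of $k$. By (10) and $h\ge\pi$, the function $\bar k$ never takes the value $-\infty$. The Fenchel–Moreau theorem now shows that $k^\sharp$ is proper and that

$$\bar k(x^{**},x^*)=(k^\sharp)^*(x^*,x^{**}).$$

Since $R>n$, the function $\delta_{RB_X\times X^*}$ is finite and continuous at a point of $D(h)$. Hence

$$k^\sharp(x,x^*)=\min_{u^*\in X^*}g(x,x^*-u^*)+R\|u^*\|.$$

Thus $g$ is proper, and $\bar k(x^{**},x^*)=g^*(x^*,x^{**})$ whenever $\|x^{**}\|\le R$. If $x^{**}\in\Lambda_R(g)$, it follows that $(x^{**},x^*,R)\in\mathcal P$ for some $x^*\in RB_{X^*}$. Item 2 now follows from (11). □

## 4. On the operators defined by convex functions

The next proposition is the main step of the paper. In it, compactness refers to the norm topology.

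**Proposition 4.1.** *Let $f\ge\pi$ be a convex function on $X\times X^*$, $Z\subset X$ a closed subspace with quotient map $q:X\to Y=X/Z$, and $A\subset X$ a bounded closed convex set. Suppose that*

$$n^{-1}B_Z\subset E_n(f)-A\quad\text{for some }n\in\mathbb N, \tag{12}$$

*and that $q(A)$ and all the sets $q^{**}(\Lambda_R(f))$ are relatively compact subsets of $Y$. Then there exist $x^{**}\in X+\widehat A$ and $x^*\in X^*$ such that*

$$f^*(x^*,x^{**})\le\langle x^*,x^{**}\rangle,\qquad f^*(x^*,x^{**})\le\inf_{a\in A}\langle a,x^*\rangle. \tag{13}$$

*Proof.* Increasing $n$, assume that $A\subset nB_X$. Let $S$ be a Bartle–Graves section, and put

$$N=n(n+1),\qquad L=5nN+1,\qquad M=8L.$$

By (12) there is $(c_0,c_0^*)\in H_n(f)$ with $c_0\in A$. Testing $f^*$ at this point gives

$$f^*(x^*,x^{**})+s_A(-x^*)\ge-n(1+\|x^{**}\|)\qquad\forall\,(x^*,x^{**})\in X^*\times X^{**}. \tag{14}$$

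*Step 1. A family of dual problems.* For $y\in Y$ define the Lipschitz convex function

$$P_y(x)=\inf_{a\in A}\ L\|x-a-Sy\|+M\|q(x-a)\|.$$

Fenchel duality gives its conjugate on $X^*$ and its biconjugate on $X^{**}$:

$$P_y^*(x^*)=s_A(x^*)+\min\{\langle Sy,u^*\rangle\mid u^*\in LB_{X^*},\ x^*-u^*\in MB_{Z^\perp}\},$$

$$P_y^{**}(x^{**})=\min_{a^{**}\in\widehat A}\ L\|x^{**}-a^{**}-Sy\|+M\|q^{**}(x^{**}-a^{**})\|.$$

Here a minimum over the empty set is $+\infty$. Put

$$\mu(y)=\inf_{(b,b^*)\in X\times X^*}f(b,b^*)+P_y(b)+P_y^*(-b^*).$$

Then $\mu(y)\ge0$, by $f\ge\pi$ and the Fenchel–Young inequality. The function $P_y^*$ is bounded on $LB_{X^*}$, so it is continuous at $-c_0^*$. Therefore $\mu(y)$ is finite and

$$-\mu(y)=\min_{(x^*,x^{**})}f^*(x^*,x^{**})+P_y^*(-x^*)+P_y^{**}(x^{**}).$$

For $\omega=(x^{**},a^{**},u^*,v^*)$ in $\Omega=X^{**}\times\widehat A\times LB_{X^*}\times MB_{Z^\perp}$, write

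$$x^*=-u^*-v^*,\qquad e=x^{**}-a^{**}-Sy,\qquad \eta(\omega)=q^{**}(x^{**}-a^{**}),$$

$$\Psi_y(\omega)=f^*(x^*,x^{**})+s_A(-x^*)+\langle Sy,u^*\rangle+L\|e\|+M\|\eta(\omega)\|.$$

The function $\Psi_y$ is convex and weak-∗ l.s.c. on $\Omega$. By the formulas above, it attains its minimum, which is $-\mu(y)$.

*Step 2. A fixed point.* Let $\omega$ minimize $\Psi_y$. From (14) and $\|x^{**}\|\le n+2\|y\|+\|e\|$ we obtain

$$\mu(y)+(L-n)\|e\|+8L\|\eta(\omega)\|\le N+4L\|y\|. \tag{15}$$

Suppose that $\|y\|\le1$. Since $N\le 4L$ and $L\ge2n$, inequality (15) gives $\|\eta(\omega)\|\le1$ and $\|e\|\le16$. Hence

$$\|x^{**}\|\le n+18,\qquad \|x^*\|\le9L,\qquad f^*(x^*,x^{**})\le9nL+2L,$$

the last bound because $\Psi_y(\omega)\le0$. Thus $x^{**}\in\Lambda_R(f)$ for an $R$ that does not depend on $y\in B_Y$. Since $q^{**}(\widehat A)\subset\operatorname{cl}q(A)$, the point $\eta(\omega)$ lies in the compact convex set

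$$K=B_Y\cap\operatorname{cl}\operatorname{conv}\big(q^{**}(\Lambda_R(f))-q(A)\big).$$

In particular, $K\neq\emptyset$. For $y\in K$ let

$$\Gamma(y)=\{\eta(\omega)\mid\omega\text{ minimizes }\Psi_y\}.$$

This is a nonempty convex subset of $K$.

To see that $\Gamma$ has closed graph, let $y_j\to y$ and $\eta(\omega_j)\to\eta_0$, where $\omega_j$ minimizes $\Psi_{y_j}$. The sequence $(\omega_j)$ is bounded, so it has a weak-∗ cluster point $\omega\in\Omega$, and $\eta(\omega)=\eta_0$. The functions $\Psi_{y_j}$ and $\Psi_y$ have the same domain, on which they differ by at most $2L\|Sy_j-Sy\|$. By the continuity of $S$ and the lower semicontinuity of $\Psi_y$, the point $\omega$ minimizes $\Psi_y$.

The Kakutani–Fan theorem now gives $y\in K$ and a minimizer $\omega$ of $\Psi_y$ with $\eta(\omega)=y$. We fix them. Then $q^{**}e=0$, that is, $e\in Z^{\perp\perp}$, and (15) gives

$$\mu(y)+4L\|y\|\le N. \tag{16}$$

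*Step 3. The vector $e$ is zero.* Let $\varepsilon\in(0,1]$ and choose $(b,b^*)\in X\times X^*$ with

$$f(b,b^*)+P_y(b)+P_y^*(-b^*)\le\mu(y)+\varepsilon. \tag{17}$$

We first bound $b^*$ on $Z$. Let $d=\operatorname{dist}(b,A)$, so that $\|b\|\le n+d$. We have

$$P_y(b)\ge Ld-2L\|y\|,\qquad P_y^*(-b^*)\ge s_A(-b^*)-2L\|y\|,\qquad P_y(b)+P_y^*(-b^*)\ge-\langle b,b^*\rangle.$$

With (16) and (17), these inequalities give

$$f(b,b^*)+s_A(-b^*)+Ld\le N+1,\qquad f(b,b^*)-\langle b,b^*\rangle\le N+1.$$

Write $z\in n^{-1}B_Z$ as $z=c-a$, with $(c,c^*)\in H_n(f)$ and $a\in A$. By (4),

$$\begin{aligned}\langle z,b^*\rangle&\le\langle c,b^*\rangle+s_A(-b^*)\\&\le 2n+n^2+n(n+d)+\big(f(b,b^*)+s_A(-b^*)\big)+\big(f(b,b^*)-\langle b,b^*\rangle\big)\\&\le4N+2+(n-L)d\ \le\ 5N.\end{aligned}$$

Therefore

$$\|b^*|_Z\|\le5nN=L-1. \tag{18}$$

Next, the formula for $P_y^*$ shows that

$$f^*(x^*,x^{**})+P_y^*(-x^*)+L\|e\|+M\|y\|\le\Psi_y(\omega)=-\mu(y).$$

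Add this to (17), and apply the Fenchel–Young inequality to $f$ and to $P_y$. The result is

$$\langle b^*,x^{**}\rangle+P_y^*(-b^*)+L\|e\|+M\|y\|\le\varepsilon.$$

Since $x^{**}-e=a^{**}+Sy$, we have $P_y^{**}(x^{**}-e)\le M\|y\|$. Hence

$$P_y^*(-b^*)\ge-\langle b^*,x^{**}-e\rangle-M\|y\|.$$

The last two inequalities give $\langle b^*,e\rangle+L\|e\|\le\varepsilon$. As $e\in Z^{\perp\perp}$, (18) yields $\|e\|\le\varepsilon$. Since $\varepsilon$ was arbitrary, $e=0$.

*Step 4. Conclusion.* We now have $x^{**}=Sy+a^{**}\in X+\widehat A$, and $\Psi_y(\omega)\le0$ reads

$$f^*(x^*,x^{**})\le\inf_{a\in A}\langle a,x^*\rangle-\langle Sy,u^*\rangle-M\|y\|.$$

The second inequality in (13) follows from $|\langle Sy,u^*\rangle|\le2L\|y\|$. For the first, note that $\langle Sy,v^*\rangle\le M\|y\|$, because $v^*\in MB_{Z^\perp}$ and $qSy=y$. The right side is thus at most

$$\langle x^*,a^{**}\rangle+\langle Sy,x^*\rangle=\langle x^*,x^{**}\rangle.\qquad\square$$

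For boundedly l.s.c. functions, the next theorem weakens the domain hypothesis of [10, Theorem 3.1].

**Theorem 4.2.** *Let $h$ be a proper, convex, boundedly l.s.c. function on $X\times X^*$ with $h\ge\pi$ and $h^\sharp\ge\pi$. If $\operatorname{Pr}_XD(h)$ satisfies (Q), then $T=\{h^\sharp=\pi\}$ is maximal monotone.*

*Proof.* Fix $(p,p^*)\in X\times X^*$. By Lemma 2.4, it suffices to find $(x,x^*)\in T$ with $\langle x-p,x^*-p^*\rangle\le0$. The function $h(x,x^*+p^*)-\langle x,p^*\rangle$ satisfies the same hypotheses as $h$ and defines the operator $T-(0,p^*)$. So we may assume $p^*=0$.

Let $g=h^\sharp$, and take $n$ and $W_0$ from Lemma 3.2. Let $f$ be the function of Lemma 2.3. Then

$$E_n(h)\subset E_n(f),\qquad\Lambda_R(f)\subset\Lambda_R(g)\quad\text{for all }R>0.$$

The set $W_1=\operatorname{conv}(W_0\cup\{p\})$ is weakly compact.

Under (Q2), the set $q(W_1)$ is norm compact. By Lemma 3.2, Proposition 4.1 applies with $A=W_1$. Since $\widehat A=A$, it gives a solution of (13) with $x^{**}\in X$.

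Under (Q2′), let $S$ be a bounded linear right inverse of $q$, and put $A=W_1+S(B_Y)$. This set is bounded, closed and convex. The decomposition $x=(x-Sqx)+Sqx$ shows that $E_n(f)-A$ is a neighborhood of $0$ in $X$. So Proposition 4.1 applies with $X$ in the role of $Z$; the quotient is then trivial. It gives a solution of (13) of the form $x^{**}=x'+S^{**}y^{**}$, with $x'\in X$ and $y^{**}\in Y^{**}$. Since $g^*(x^*,x^{**})<\infty$, Lemma 3.2 shows that $q^{**}x^{**}=qx'+y^{**}$ lies in $Y$. Hence $y^{**}\in Y$, and again $x^{**}\in X$.

In both cases $p\in A$. Writing $x=x^{**}$, we get

$$\langle x,x^*\rangle\le g(x,x^*)\le f^*(x^*,x)\le\min\{\langle x,x^*\rangle,\langle p,x^*\rangle\}.$$

Thus $(x,x^*)\in T$ and $\langle x-p,x^*\rangle\le0$. □

## 5. On the qualification conditions

Condition (2) implies (Q₀), with $Z=\operatorname{cone}(C-x_0)$. In a reflexive space every nonempty convex set satisfies (Q), with $Z=X$ and $W$ a large ball. The next two propositions allow (Q) to be checked on each operator separately.

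**Proposition 5.1.** *Let $h$ be proper, convex and l.s.c., and suppose that $C=\operatorname{Pr}_XD(h)$ satisfies (Q). If $C'$ is convex and $C\cap\operatorname{int}C'\ne\emptyset$, then $C\cap C'$ satisfies (Q).*

*Proof.* Conditions (Q2) and (Q2′) pass to subsets. By Theorem 2.1, $n^{-1}B_Z\subset E_n(h)-W$ for some $n$. Take $p\in C\cap\operatorname{int}C'$. Since $E_n(h)$ is bounded, $p+t(E_n(h)-p)\subset C\cap C'$ for small $t>0$. Hence (Q1) holds for $C\cap C'$ with the set $p+t(W-p)$. □

**Proposition 5.2.** *If the convex sets $C_1,C_2$ satisfy (Q₀) and (1), then $C_1\cap C_2$ satisfies (Q₀).*

*Proof.* Let $Z_i$ and $\{x_i\}$ be the data for $C_i$, so that $x_i\in C_i$. Put $V=\operatorname{cone}(C_1-C_2)$ and $Z=Z_1\cap Z_2$. Write $x_2-x_1=\lambda(c_1-c_2)$ with $\lambda>0$ and $c_i\in C_i$, and set

$$x_0=\frac{x_1+\lambda c_1}{1+\lambda}=\frac{x_2+\lambda c_2}{1+\lambda}.$$

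If $z\in Z$ and $t>0$ is small, then $x_i+tz\in C_i$ for $i=1,2$. Hence $x_0+tz/(1+\lambda)\in C_1\cap C_2$. This proves (Q1).

We next show that $Z_1+Z_2$ is closed. Since $C_i-C_i\subset V$, we have $Z_1+Z_2\subset V$. Lift the compact sets in (Q2) by Bartle–Graves sections. This gives an increasing sequence of compact sets $K_j\subset V$ with

$$V=\bigcup_j\,(j\operatorname{cl}B_0+K_j),\qquad B_0=B_{Z_1}+B_{Z_2}.$$

By Baire's theorem one of these closed sets has an interior point in $V$. Consequently

$$B_V\subset mB_0+F+\tfrac12B_V$$

for some $m$ and some finite set $F\subset V$. Iterating this inclusion gives $V=Z_1+Z_2+\operatorname{span}F$. Thus $Z_1+Z_2$ is the range of a bounded operator and has finite codimension in $V$, so it is closed.

It follows that the natural map $X/Z\to X/Z_1\times X/Z_2$ is an isomorphism onto a closed subspace. Hence $C_1\cap C_2$ satisfies (Q2). □

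The following example shows that (Q₀) is strictly weaker than (2). It also shows that the argument cannot be reduced to weak compactness on a convex slice.

**Example 5.3.** Let $X=\ell^1$ and let $J:\ell^1\to c_0$ be a bounded linear surjection. Put

$$K=\{y\in c_0\mid |y_j|\le1/j\ \text{for all }j\},\qquad C=J^{-1}(K).$$

Then $C$ satisfies (Q₀) with $Z=\ker J$. We claim that *there is no closed convex set $A$ such that $\operatorname{cone}(C-A)$ is a closed subspace and $C\cap A$ is covered by countably many weakly compact sets.* In particular, $\operatorname{cone}(C-W)$ is not a closed subspace for any weakly compact convex $W$, so (2) fails. Also, $C$ itself is not covered by countably many weakly compact sets.

Suppose that such an $A$ exists. The subspace $\operatorname{cone}(C-A)$ contains $C-C$, whose span is dense, so it equals $X$. By Theorem 2.1 and the openness of $J$, there are $n$ and $r>0$ with

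$$rB_{c_0}\subset K-J(A_n),\qquad A_n=A\cap nB_X.$$

By Lemma 3.1 and Schur's theorem, $C\cap A_n$ is norm compact.

Let $(e_j)$ be the unit basis of $c_0$. Choose $a_j\in A_n$ with $Ja_j\in K-re_j$. Since $K$ is compact, $(a_j)$ has no convergent subsequence. By the theorems of Schur and Rosenthal, we may pass to a subsequence equivalent to the unit basis of $\ell^1$.

Let $\bar a_m$ be the average of the $a_j$ over a set $I_m$ of $m$ indices, the sets $I_m$ being disjoint. The points $\bar a_m$ are uniformly separated. Choose $a_m'\in A_n$ with $Ja_m'\in K+r\sum_{j\in I_m}e_j$. Then $(m\bar a_m+a_m')/(m+1)$ belongs to $C\cap A_n$ and lies within $2n/m$ of $\bar a_m$. This contradicts the compactness of $C\cap A_n$, and proves the claim.

The set $C$ does occur in the sum problem. Take $T_1$ to be the normal cone operator of $C$ and $T_2$ any maximal monotone operator with full domain. By (5), $C_1\cap C_2=C$ for every choice of representations.

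**Example 5.4.** Let $G\subset\mathbb R^d$, $d\ge2$, be a bounded smooth domain, and let $X=W^{1,1}(G)$ and $Z=W_0^{1,1}(G)$. The trace identifies $X/Z$ with $L^1(\partial G)$ [9], and $Z$ is not complemented [13]. Let $C$ be a convex set that contains a ball of $x_0+Z$ and whose elements have traces in $BV(\partial G)$. Then $C$ satisfies (Q₀), because $BV(\partial G)$ embeds compactly in $L^1(\partial G)$. If the traces span an infinite-dimensional space, then (2) fails, since no infinite-dimensional Banach space is a countable union of compact sets.

## 6. Sum results in general Banach spaces

We can now prove the main result.

**Theorem 6.1.** *Let $T_1,T_2:X\rightrightarrows X^*$ be maximal monotone. Let $h_i\in\mathcal F_{T_i}$ be boundedly l.s.c., for instance $h_i=\varphi_{T_i}$, and put $C_i=\operatorname{Pr}_XD(h_i)$. Suppose that $\operatorname{cone}(C_1-C_2)$ is a closed subspace and that $C_1\cap C_2$ satisfies (Q).*

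*Then $T=T_1+T_2$ is maximal monotone. The function $h$ in (6) is boundedly l.s.c., both $h$ and $h^\sharp$ belong to $\mathcal F_T$, and*

$$T=\{(x,x^*)\in X\times X^*\mid h(x,x^*)=\langle x,x^*\rangle\}.$$

*Proof.* The function $h$ is proper and convex, $h\ge\pi$, and $\operatorname{Pr}_XD(h)=C_1\cap C_2$. It is boundedly l.s.c. by Lemma 2.2. By (8), $h^\sharp\ge\pi$ and $T=\{h^\sharp=\pi\}$. Theorem 4.2 shows that $T$ is maximal monotone. Since $h=\pi$ on $T$, we have $h\in\mathcal F_T$, which gives the remaining assertions. □

The semicontinuity assumption costs nothing in comparison with [11].

**Corollary 6.2** ([11, Theorem 6.1]). *Let $T_1,T_2$ be maximal monotone and let $h_i\in\mathcal F_{T_i}$ be arbitrary. If (1) and (2) hold, then $T=T_1+T_2$ is maximal monotone, $T=\{h=\pi\}$, and $h^\sharp$ and the norm l.s.c. hull $\operatorname{cl}h$ belong to $\mathcal F_T$.*

*Proof.* The functions $\tilde h_i=h_i^{\sharp\sharp}\le h_i$ are boundedly l.s.c. elements of $\mathcal F_{T_i}$. By (5), their projected domains satisfy $C_i\subset\tilde C_i\subset\operatorname{cl}C_i$. So (1) holds for them, with the same subspace $V$.

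Let $x\in\operatorname{cl}C_1\cap\operatorname{cl}C_2$ and $\varepsilon>0$, and choose $x_i\in C_i$ within $\varepsilon$ of $x$. By (9), $x_2-x_1=t(a_1-a_2)$ with $t=2n\varepsilon$ and $a_i\in E_n(h_i)$. The point

$$\frac{x_1+ta_1}{1+t}=\frac{x_2+ta_2}{1+t}$$

lies in $C=C_1\cap C_2$ and tends to $x$ as $\varepsilon\to0$. Thus $C\subset\tilde C_1\cap\tilde C_2\subset\operatorname{cl}C$. By (2), the set $\tilde C_1\cap\tilde C_2$ satisfies (Q₀).

Theorem 6.1 now shows that $T$ is maximal monotone and that the function $\tilde h$ built from $\tilde h_1,\tilde h_2$ by (6) lies in $\mathcal F_T$. The other assertions follow from (8), from $\tilde h\le\operatorname{cl}h\le h$, and from $h=\pi$ on $T$. □

Recall that $T$ is *of type (FPV)* if the following holds for every open convex set $U$ meeting $D(T)$: each $(x,x^*)\in U\times X^*$ that is monotonically related to $T\cap(U\times X^*)$ belongs to $T$. A maximal monotone operator $T$ has this property if $T+N_K$ is maximal monotone for every closed convex set $K$ with $D(T)\cap\operatorname{int}K\ne\emptyset$ [16, Theorem 44.1]. Here $N_K$ is the normal cone operator of $K$.

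**Corollary 6.3.** *Let $T$ be maximal monotone and $h\in\mathcal F_T$ boundedly l.s.c. Suppose that $C=\operatorname{Pr}_XD(h)$ satisfies (Q). Then:*

1. *$T+T'$ is maximal monotone for every maximal monotone $T'$ with $C\cap\operatorname{int}D(T')\neq\emptyset$.*
2. *$T$ is of type (FPV).*
3. *$\operatorname{cl}D(T)=\operatorname{cl}C$, and this set is convex.*

*In particular, these conclusions hold for the sum in Theorem 6.1, with $C=C_1\cap C_2$.*

*Proof.* Let $C'=\operatorname{Pr}_XD(\varphi_{T'})$. Then $\operatorname{cone}(C-C')=X$, and $C\cap C'$ satisfies (Q) by Proposition 5.1. So item 1 follows from Theorem 6.1. Item 2 follows by taking $T'=N_K$. If $K$ is a closed ball centered at a point of $C$, then $T+N_K$ is maximal monotone and hence nonempty. Thus $K$ meets $D(T)$. Together with (5), this proves item 3. □

The last result involves only the domains of the operators. It contains [22, Corollary 4], where each $q_i(D(T_i))$ is a single point.

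**Corollary 6.4.** *Let $T_1,T_2$ be maximal monotone, and suppose that $\operatorname{cone}(D(T_1)-D(T_2))$ is a closed subspace. Suppose that for $i=1,2$ there are a point $x_i$ and a closed subspace $Z_i$, with quotient map $q_i$, such that*

- *$Z_i\subset\operatorname{cone}(\operatorname{conv}D(T_i)-x_i)$;*
- *$q_i(\operatorname{cl}\operatorname{conv}D(T_i))$ is covered by countably many compact sets.*

*Then $T_1+T_2$ is maximal monotone and of type (FPV).*

*Proof.* Take $h_i=\varphi_{T_i}$. By (5), condition (1) holds and each $C_i$ satisfies (Q₀). Apply Proposition 5.2, Theorem 6.1 and Corollary 6.3. □

Neither part of (Q) can be omitted from Theorem 6.1. Every nonempty convex set satisfies (Q1) with $Z=\{0\}$ and (Q2) with $Z=X$, while the counterexample in [23] satisfies (1). We do not claim that (Q) is necessary. In particular, we do not know whether the complementation of $Z$ can be dropped from (Q2′).
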